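# A Separation Principle for Sparsest Resilient Feedback Design in Structured Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedback pattern is γ-resilient if the closed-loop structured system has no structurally fixed modes after any γ links fail. Such a pattern has at least $W=\max(a_\gamma,b_\gamma)$ links, where $a_\gamma$ and $b_\gamma$ are the numbers of actuator and sensor lines that an infallible central controller needs to withstand γ line failures. We ask how far the optimum can lie above $W$. We consider structurally controllable and observable systems without idle inputs or outputs, in which any output may be linked to any input.

If parallel links are allowed, the optimum is exactly $W$ for structurally cyclic systems and at most $50W$ in general. In particular, a square structurally cyclic system has a γ-resilient one-to-one loop pairing if and only if it stays structurally controllable and observable after any γ actuator or sensor failures. If parallel links are forbidden, we assume that a matching parameter, the *width*, is at least $\gamma+2$. The optimum is then at most $W+2(\gamma+2)^2$ for structurally cyclic systems and at most $52(W+1)$ in general. For $\gamma\ge1$, the width threshold and the quadratic order of the additive term are best possible. Neither multiplicative constant can be replaced by one below 2.

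**Index Terms:** Structured systems, structurally fixed modes, resilient feedback, loop pairing, connectivity augmentation.

## 1. Introduction

Large plants such as power and water networks are often controlled through direct links from sensors to actuators. When only the sparsity pattern of the plant is known, the links permit generic pole placement by dynamic controllers exactly when the closed loop has no structurally fixed modes (SFMs) [2]. Gundeti, Moothedath and Chaporkar [1] asked for a sparsest set of links that retains this property after any γ of them fail. They showed that both design and verification are computationally hard.

A central controller that never fails would split the design into two open-loop tasks. It needs $a_\gamma$ lines to the actuators to preserve controllability, and $b_\gamma$ lines from the sensors to preserve observability. Direct links must meet both requirements, and they must also join the right sensors to the right actuators.

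This paper asks what that coupling costs. The question is harder with failures than without, because an economical resilient design need not consist of $\gamma+1$ nominal designs.

Let $W=\max(a_\gamma,b_\gamma)$, and let ρ be the width (Definition 2.4). Under Assumption 1 below, our contributions are as follows.

- For structurally cyclic systems, any fault-tolerant actuator lines can be paired with any equally many fault-tolerant sensor lines to give a γ-resilient design (Theorem 5.1). Hence the optimum with parallel links is exactly $W$. This also characterizes the square structurally cyclic systems that admit a resilient one-to-one pairing (Corollary 5.2).
- Without parallel links, structurally cyclic systems with $\rho\ge\gamma+2$ need at most $W+2(\gamma+2)^2$ links (Theorem 5.3).
- Every system needs at most $50W$ links if parallel links are allowed. If they are forbidden and $\rho\ge\gamma+2$, it needs at most $52(W+1)$ (Theorem 6.2).
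- For $\gamma\ge1$, neither the width threshold nor the quadratic order can be improved (Theorem 4.2). Exact separation fails for general systems by a factor approaching 2, and it fails even for irreducible systems (Theorem 4.3).
- For structurally cyclic systems with $\rho\ge\gamma+2$, the design problem of [1] has a randomized $O(1+\frac{\log n}{\gamma+1})$-approximation, where $n$ is the number of states (Corollary 6.3).

Section 2 formulates the question and Section 3 collects the tools. Section 4 gives the lower bounds. Sections 5 and 6 treat structurally cyclic and general systems, and Section 7 concludes.

### A. Related Work

Without failures, Pequito, Kar and Aguiar [3] obtained a separation principle when the designer also chooses the input and output matrices. Paper [4] treats structurally cyclic systems with dedicated devices, each attached to one state.

The closest resilient result is due to Pequito, Khorrami, Krishnamurthy and Pappas [5]. For structurally cyclic systems with dedicated devices, they combine $\gamma+1$ disjoint nominal designs. With general input and output matrices, this replication can be far from optimal (Remark 1). Paper [1] restricts its design algorithm to back-edge feedback (Remark 2). Recent work on fault-tolerant matroid bases [6] and robust actuator placement [7] concerns one side of the loop only.

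Formulas that take the maximum of two one-sided quantities are known for strong connectivity augmentation [8] and for directed edge-connectivity augmentation [9], the latter through Mader's splitting theorem. Hommelsheim, Mühlenthaler and Schaudt [10] proved such a formula for protecting a perfect matching against one edge failure. Here γ is arbitrary, and a single link may read many states and drive many states.

Our exact result applies the Frank–Jordán theorem [11], with degrees enforced as in [12]. The step that makes this possible is to cover the *complements* of the cuts, for which we give an explicit fractional solution. The cut criterion is a structural form of the fixed-mode tests in [13], [14]. We also use splitting-off [9], random expanders [15] and randomized rounding [16].

## 2. Problem Formulation

Let $(\bar A,\bar B,\bar C)$ be a structured system with state set $V$, input set $U$ and output set $Y$, where $|V|=n$. For $I\subseteq U$ and $J\subseteq Y$, write $\bar B_I$ and $\bar C_J$ for the corresponding columns and rows. Fix an integer $\gamma\ge0$ and put $k=\gamma+1$.

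**Assumption 1.** The system is structurally controllable and observable, $\bar B$ has no zero column, and $\bar C$ has no zero row. Any output may be linked to any input.

This assumption holds throughout. Controllability and observability are necessary for feasibility, and idle inputs and outputs can be deleted.

### A. Closed-Loop Design

A *design* is a function $L:U\times Y\to\mathbb Z_{\ge0}$, where $L(u,y)$ counts the links from $y$ to $u$. A design with values in $\{0,1\}$ is a *pattern*, that is, a structured feedback matrix $\bar K$. Write $L(S,T)$ for the sum of $L$ over $S\times T$, and $|L|=L(U,Y)$. We use the same notation for sums of other functions.

**Definition 2.1.** A design is *γ-resilient* if, after any at most γ links are deleted, the surviving links leave no SFMs. Let $s_\gamma$ be the least size of a γ-resilient pattern, and $\tilde s_\gamma$ the least size of a γ-resilient design.

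Thus $s_\gamma$ is the optimum of the design problem in [1].

### B. Open-Loop Selection

**Definition 2.2.** An input selection $w:U\to\mathbb Z_{\ge0}$ is *robust* if $w(U\setminus I)\ge k$ whenever $(\bar A,\bar B_I)$ is not structurally controllable. Robust output selections $z:Y\to\mathbb Z_{\ge0}$ are defined dually. Their least sizes are $a_\gamma$ and $b_\gamma$, and $W=\max(a_\gamma,b_\gamma)$.

In words, input $u$ is served by $w(u)$ lines, and the inputs still served after any γ line failures control the system. Reducing entries larger than $k$ to $k$ preserves robustness.

**Problem 2.3 (Separation problem).** Determine how $s_\gamma$ and $\tilde s_\gamma$ compare with $W$.

Let $\operatorname{rk}$ denote term rank, which equals generic rank, and put

$$\bar M(I,J)=\begin{bmatrix}\bar A&\bar B_I\\ \bar C_J&0\end{bmatrix},\qquad d=n-\operatorname{rk}\bar A .$$

The system is *structurally cyclic* if $d=0$. We say that one node *reaches* another if there is a directed path from the first to the second in the open-loop digraph.

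**Definition 2.4.** If $d=0$, the *width* ρ is the largest number of disjoint pairs $(u,y)\in U\times Y$ in which $u$ reaches $y$. If $d\ge1$, it is $\rho=\operatorname{rk}\bar M(U,Y)-n$.

In either case ρ is found by one maximum matching computation.

## 3. Notations, Preliminaries and Existing Results

For a state $x$, let $U(x)$ be the set of inputs that reach $x$, and $Y(x)$ the set of outputs that $x$ reaches.

**Proposition 3.1** ([2]; see [17] for this form of b)). A pattern $\bar K$ leaves no SFMs if and only if

a) every state lies on a closed walk of the closed-loop digraph that uses a feedback link, and

b) the following square matrix has full term rank:

$$\begin{bmatrix}\bar A&\bar B&0\\0&\mathrm{Id}&\bar K\\ \bar C&0&\mathrm{Id}\end{bmatrix}.\tag{1}$$

**Proposition 3.2** ([18], [19]). The pair $(\bar A,\bar B_I)$ is structurally controllable if and only if $I$ meets every $U(x)$ and $\operatorname{rk}[\bar A\ \ \bar B_I]=n$.

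Hence, when $d=0$, a selection $w$ is robust exactly when $w(U(x))\ge k$ for all $x$.

Next let $P,Q$ be finite sets, and consider pairs $(I,J)$ of nonempty sets $I\subseteq P$, $J\subseteq Q$. Two pairs are *independent* if their rectangles $I\times J$ are disjoint. A function $f:P\times Q\to\mathbb R_{\ge0}$ *covers* a function φ on pairs if $f(I,J)\ge\varphi(I,J)$ for all pairs.

**Proposition 3.3** (Frank–Jordán [11]; also [12, Theorem 12]). Let φ take nonnegative integer values. Suppose that

$$\varphi(I,J)+\varphi(I',J')\le\varphi(I\cap I',J\cup J')+\varphi(I\cup I',J\cap J')\tag{2}$$

whenever the two pairs on the left have positive values and are not independent. Then the least size of an integer cover equals the largest total φ-value of a pairwise independent family.

Consequently, if φ has a real cover $f$, it has an integer cover of size at most $|f|$. Also, checking one entry at a time shows that every $f\ge0$ satisfies

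$$f(I,J)+f(I',J')\ge f(I\cap I',J\cup J')+f(I\cup I',J\cap J').\tag{3}$$

We now express resilience through cuts.

**Definition 3.4.** Let $S\subseteq U$ and $T\subseteq Y$. The pair $(S,T)$ is

- *separating* if no input outside $S$ reaches an output outside $T$;
- a *path cut* if it is separating and some state $x$, its *witness*, has $U(x)\subseteq S$ and $Y(x)\subseteq T$;
- a *rank cut* if $\operatorname{rk}\bar M(U\setminus S,Y\setminus T)<n$.

A *cut* is a path cut or a rank cut. Structurally cyclic systems have no rank cuts.

**Lemma 3.5.** A design $L$ is γ-resilient if and only if $L(S,T)\ge k$ for every cut $(S,T)$.

*Proof.* It suffices to show that $L$ leaves an SFM if and only if $L(S,T)=0$ for some cut.

**Condition a).** Suppose it fails at $x$. In the closed loop, let $T$ be the outputs reachable from $x$, and $S$ the inputs not reachable from $x$. This is a path cut with witness $x$, and $L(S,T)=0$.

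Conversely, take a path cut with witness $x$ and $L(S,T)=0$. By induction along the walk, a closed-loop walk from $x$ visits only outputs in $T$ and inputs outside $S$. Since $U(x)\subseteq S$, it cannot return to $x$ after using a link.

**Condition b).** We use König's theorem. For $(S,T)$, let Λ consist of the following $|U|+|Y|$ lines of (1): the rows indexed by $(U\setminus S)\cup T$ and the columns indexed by $S\cup(Y\setminus T)$. These lines miss the submatrix $\bar M(U\setminus S,Y\setminus T)$. If $L(S,T)=0$, they cover all nonzero entries outside it. So a rank cut with $L(S,T)=0$ makes (1) deficient.

Conversely, suppose fewer than $n+|U|+|Y|$ lines cover (1). Let $S$ be the inputs whose rows are not in this cover, and $T$ the outputs whose columns are not in it. Then $L(S,T)=0$, and the identity blocks force the cover to contain Λ. Fewer than $n$ lines remain to cover $\bar M(U\setminus S,Y\setminus T)$, so $(S,T)$ is a rank cut. ∎

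**Lemma 3.6.** If $w$ and $z$ are robust, then $w(S)\ge k$ and $z(T)\ge k$ for every cut $(S,T)$.

*Proof.* For either kind of cut, $I=U\setminus S$ violates Proposition 3.2. The output statement is dual. ∎

A *hub of size $h$* consists of sets $U_0\subseteq U$ and $Y_0\subseteq Y$, each of size $h$, such that

$$|S\cap U_0|+|T\cap Y_0|\ge h\quad\text{for every cut }(S,T).\tag{4}$$

**Lemma 3.7.** We have $\rho\ge d$, and a hub exists for every size $h$ with $d\le h\le\rho$. It can be found in polynomial time.

*Proof.* If $d=0$, take $h$ disjoint pairs from Definition 2.4. A separating pair contains a member of each, which gives (4).

Let $d\ge1$ and take a generic realization. By Assumption 1, there is a set $I$ of $d$ inputs whose columns complete $\operatorname{im}A$ to $\mathbb R^n$. There is also a set $J$ of $d$ outputs with $\ker A\cap\ker C_J=0$. Then $M(I,J)$ is nonsingular, because $A\xi+B_I\eta=0$ forces $\eta=0$, and $C_J\xi=0$ then forces $\xi=0$. Thus $\rho\ge d$.

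While $|I|<\rho$, the Schur complement of $M(I,J)$ in $M(U,Y)$ has a nonzero entry. Adding the corresponding input and output preserves nonsingularity. Hence there are sets $U_0,Y_0$ of size $h$ with $\operatorname{rk}\bar M(U_0,Y_0)=n+h$. To find such sets, compute by weighted matching a matching of size $n+h$ in $\bar M(U,Y)$ that covers all state rows and state columns.

Deleting a line lowers the rank by at most one, so (4) holds for rank cuts. Following a perfect matching of $\bar M(U_0,Y_0)$ from the input columns gives $h$ disjoint paths from $U_0$ to $Y_0$. So (4) also holds for path cuts. ∎

## 4. Lower Bound Results

**Lemma 4.1.** The input degrees and the output degrees of a γ-resilient design are robust selections. Hence $W\le\tilde s_\gamma\le s_\gamma$.

*Proof.* If $(\bar A,\bar B_I)$ is not structurally controllable, then $(U\setminus I,Y)$ is a cut by Proposition 3.2. Apply Lemma 3.5, and argue dually for outputs. ∎

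### A. Effect of Forbidding Parallel Links

**Theorem 4.2.** Let $\gamma\ge1$. There are structurally cyclic systems of each of the following kinds:

(i) $\rho=\gamma+1$ and $W\le k^2$, while $s_\gamma$ is finite but arbitrarily large;

(ii) $\rho\ge\gamma+2$ and $s_\gamma\ge W+\lfloor k^2/4\rfloor$.

*Proof.* In both constructions, the only edges between states are self-loops, one at each state.

**(i)** Take states $v_1,\dots,v_{k-1}$ and $x_1,\dots,x_q$. Input $u_0$ drives every $x_j$. For $1\le i<k$, input $u_i$ drives $v_i$, and output $y_i$ senses $v_i$ and every $x_j$. Output $y'_j$ senses only $x_j$.

There are $k$ inputs, and the pairs $(u_i,y_i)$ and $(u_0,y'_1)$ show that $\rho=k$. Giving weight $k$ to every input and every $y_i$ shows that $W\le k^2$.

The pair $(\{u_0\},\{y_1,\dots,y_{k-1},y'_j\})$ is a path cut with exactly $k$ possible links. So every resilient pattern contains $(u_0,y'_j)$ for all $j$, and $s_\gamma\ge q$.

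It remains to check that the full pattern is resilient. A cut with witness $x_j$ has $|T|\ge k$. A cut with witness $v_i$ contains both members of one of the $k$ pairs above and a member of each other pair, so $|S|+|T|\ge k+1$. In both cases $S$ and $T$ are nonempty, so $|S||T|\ge k$.

**(ii)** Take $c=\lfloor k/2\rfloor$ groups of $k^2$ states. Each state has a private input and a private output. Each group also has a common input and a common output attached to all its states. Then $W=ck$ and $\rho\ge k^2\ge k+1$.

A resilient pattern with fewer than $k^2$ links leaves a private input and a private output unused in every group. By Lemma 4.1, all $2c$ common devices then have degree at least $k$. At most $c^2$ links join two common devices, so the pattern has at least $2ck-c^2$ links. Since $2ck-c^2\le k^2$, this bound holds for every resilient pattern. It equals $W+\lfloor k^2/4\rfloor$. ∎

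### B. Effect of Rank Cuts

**Theorem 4.3.** There are sequences of systems with $\rho\ge\gamma+2$ and $W\to\infty$ such that

(i) for any given $\gamma\ge1$, $\liminf\tilde s_\gamma/W\ge2-1/k$;

(ii) for $\gamma=4$, the state digraphs are irreducible and $\liminf\tilde s_\gamma/W\ge13/12$.

*Proof.* In both sequences $d\to\infty$. Since $\rho\ge d$ and $W\ge d$, the requirements on ρ and $W$ hold after finitely many terms.

**(i)** The first part of the system has $d=kq$ states with no state edges. Each has a private input. A set $Y_1$ of $d+\gamma$ outputs is attached to this part, each sensing all $d$ states.

The second part has $(k-1)q$ disjoint two-cycles $x_j\leftrightarrow x'_j$. One common input drives all $x_j$, and each $x_j$ has a private output.

Give weight $k$ to all inputs and private outputs, and weight 1 to each output in $Y_1$. These selections are robust, so $W\le k^2q+k$.

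For a private input $u$, the matrix $\bar M(U\setminus\{u\},Y\setminus Y_1)$ is covered by $n-1$ lines: the columns of the other private inputs, and the row and column of every $x_j$. Thus $(\{u\},Y_1)$ is a cut, and at least $kd$ links leave $Y_1$. Each private output needs $k$ further links. Hence $\tilde s_\gamma\ge(2k-1)kq$. Let $q\to\infty$.

**(ii)** Here $k=5$. Put $g=2q+3$. Take a state $v$ and $g$ blocks of two states, so $n=2g+1$. Let $v'$ be one of the block states. The nonzero entries of $\bar A$ fill row $v$ and columns $v,v'$. The state digraph is strongly connected, and $d=n-3$.

Each block has three inputs, each driving both of its states. Among the states other than $v,v'$, choose $q$ and give each a private output. The remaining $\ell=2g-1-q$ states are all sensed by each of $\ell+4$ further outputs.

*Upper bound on $W$.* Give each input weight 1. After four failures, at most two block rows cannot be matched to their own inputs. Match these rows to columns $v,v'$, and match row $v$ to a third state column. Thus $a_\gamma\le3g$.

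Give each private output weight 3 and every other output weight 1. Four failures remove at most one private output, whose state column can be matched to row $v$. Columns $v,v'$ can be matched to other state rows. Thus $b_\gamma\le3q+\ell+4=3g$.

*Lower bound on a resilient design $L$.* Removing any two private outputs destroys observability. By Lemma 4.1, at least $q-1$ private outputs therefore have degree at least 3.

Let $\delta_i$ count the links into the inputs of block $i$. Let $S$ be the six inputs of two blocks $i\ne j$, and let $y$ be any output. The matrix $\bar M(U\setminus S,\{y\})$ is covered by rows $v,y$, columns $v,v'$, and the rows of the other blocks. These are $n-1$ lines, so

$$\delta_i+\delta_j-L(S,\{y\})\ge5.\tag{5}$$

Choosing $y$ linked to $S$ gives $\delta_i+\delta_j\ge6$.

Call block $i$ *light* if $\delta_i\le3$. If at most one block is light, then $|L|\ge4(g-1)$. Otherwise every $\delta_i\ge3$, and (5) shows that each output has at most one link into the light blocks. At least $2(q-1)$ links then enter the other blocks. Each of these blocks satisfies $\delta_i-3\ge\delta_i/4$, so

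$$|L|\ge3g+\frac{q-1}{2}=\frac{13g-5}{4}.$$

Letting $q\to\infty$ gives the claim in both cases. ∎

## 5. Algorithms and Results for Structurally Cyclic Systems

### A. Exact Separation

The next theorem handles all path cuts, in any system, without using an extra link.

**Theorem 5.1.** Let $w,z$ be selections with $|w|=|z|=N$. Suppose $w(U(x))\ge k$ and $z(Y(x))\ge k$ for every state $x$. Then there is a design $L$ with input degrees $w$ and output degrees $z$ such that $L(S,T)\ge k$ for every path cut. It can be found in time polynomial in $N$ and the size of the system.

*Proof.* Let $P$ contain $w(u)$ copies of each input $u$, and let $Q$ contain $z(y)$ copies of each output $y$. Copies inherit the reachability relation. Put $\mu=N-k$.

Every input drives some state, so every element of $P$ reaches at least $k$ elements of $Q$. It therefore fails to reach at most μ of them. Dually, every element of $Q$ is unreachable from at most μ elements of $P$.

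**Step 1: Passing to complements.** Call a pair $(I,J)$ of nonempty sets a *gap* if no element of $I$ reaches an element of $J$. For a doubly stochastic matrix $f$ on $P\times Q$,

$$f(P\setminus I,Q\setminus J)=N-|I|-|J|+f(I,J).\tag{6}$$

Let Π be the polytope of doubly stochastic matrices that satisfy

$$f(I,J)\ge|I|+|J|-\mu\quad\text{for every gap }(I,J).\tag{7}$$

We claim that a permutation matrix in Π gives the required design when copies are identified. Take a path cut $(S,T)$ with witness $x$. Let $I$ and $J$ be the copies of the inputs outside $S$ and of the outputs outside $T$. If both are nonempty, they form a gap, and (6) and (7) give $L(S,T)\ge k$. If $I$ is empty, then $L(S,T)=z(T)\ge z(Y(x))\ge k$. The case of empty $J$ is dual.

**Step 2: Π is nonempty.** If $\mu=0$, there are no gaps. Otherwise put weight $1/\mu$ on each entry whose input does not reach its output. All row and column sums are at most 1, so the entries can be increased to give a doubly stochastic matrix $f$.

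Every gap has $|I|,|J|\le\mu$. Therefore

$$f(I,J)\ge\frac{|I||J|}{\mu}=|I|+|J|-\mu+\frac{(\mu-|I|)(\mu-|J|)}{\mu}\ge|I|+|J|-\mu .$$

**Step 3: Rounding.** Define φ as follows:

- on a gap, $\varphi(I,J)=\max(0,|I|+|J|-\mu)$;
- on a *star*, meaning a pair $(\{i\},Q)$ or $(P,\{j\})$, $\varphi=1$;
- on all other pairs, $\varphi=0$.

No star is a gap, so φ is well defined. Every point of Π covers φ.

If two gaps are not independent, both pairs on the right of (2) are gaps. Inequality (2) then follows from the modularity of cardinality. If one of two non-independent pairs is a star, the two sides of (2) involve the same two pairs. Thus φ satisfies the hypothesis of Proposition 3.3.

Now let $F$ be a matching, possibly empty, and suppose some $f\in\Pi$ equals 1 on $F$. By (3), the function $\max(0,\varphi(I,J)-F(I,J))$ also satisfies that hypothesis. It is covered by $f-F$, which has size $N-|F|$. Hence $F$ extends to an integer cover of φ of size at most $N$. The stars force this cover to meet every row and column. It is therefore a permutation matrix in Π. Taking $F$ empty proves existence.

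**Step 4: Complexity.** By Step 3, we can enlarge $F$ one pair at a time, testing each candidate by linear programming over Π.

To separate over Π, form a network on $P\cup Q$. Include an arc of infinite capacity from $i\in P$ to $j\in Q$ whenever $i$ reaches $j$. For all $i,j$, include an arc of capacity $f(i,j)$ from $j$ to $i$. By (6), condition (7) says that the minimum cut from each $i\in P$ to each $j\in Q$ is at least $k$. The ellipsoid method therefore performs each test in polynomial time. ∎

**Corollary 5.2.** Let the system be structurally cyclic.

(i) For every γ, $\tilde s_\gamma=W$. If some robust input or output selection of size $W$ is $\{0,1\}$-valued, then also $s_\gamma=W$.

(ii) Suppose $|U|=|Y|$. A γ-resilient permutation pattern exists if and only if the system stays structurally controllable after deleting any at most γ inputs, and structurally observable after deleting any at most γ outputs.

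*Proof.* For (i), enlarge the smaller optimal selection to size $W$. Then apply Theorem 5.1 and Lemmas 3.5 and 4.1. If all degrees on one side are at most 1, there are no parallel links.

For (ii), the two conditions say that the all-one selections are robust. Necessity is Lemma 4.1, and sufficiency is Theorem 5.1. ∎

In a permutation pattern, a failed actuator or sensor disables exactly one link. The pairing in (ii) therefore tolerates any mixture of γ actuator, sensor and link failures.

*Remark 1.* Take $2\gamma+1$ input-output pairs. For each set of $\gamma+1$ pairs, attach one state with a self-loop to exactly those inputs and outputs. Corollary 5.2 gives a resilient pattern with $2\gamma+1$ links. Every nominal design uses at least $\gamma+1$ inputs, so $\gamma+1$ disjoint nominal designs need at least $(\gamma+1)^2$ links.

*Remark 2.* The reduction to set multi-cover in [1, Section 5] credits a link only with the states on paths from its own input to its own output. It is not exact, because cycles may use several links. For example, take $q^2$ decoupled states $x_{ij}$ with self-loops, where $x_{ij}$ is driven by $u_i$ and sensed by $y_j$. Every link is a back edge. For $\gamma=0$ that reduction requires $q^2$ links, whereas $q$ suffice by Corollary 5.2. We do not use the reduction.

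### B. Patterns Without Parallel Links

**Theorem 5.3.** If the system is structurally cyclic and $\rho\ge\gamma+2$, then $s_\gamma\le W+2(\gamma+2)^2$.

*Proof.* Take a hub of size $k+1$, and let $L$ initially consist of all $(k+1)^2$ links in $U_0\times Y_0$. By (4), any cut meeting both $U_0$ and $Y_0$ already has at least $k$ links.

Let $\mathcal F_1$ be the separating pairs $(S,T)$ with $S\cap U_0=\emptyset$ and $U(x)\subseteq S$ for some state $x$. Let $\mathcal F_2$ be the separating pairs with $T\cap Y_0=\emptyset$ and $Y(x)\subseteq T$ for some $x$. Every remaining cut belongs to one of these families.

Take optimal selections $w,z$, whose entries are at most $k$, and set them to zero on the hub. Then

$$L(S,T)+w(S)\ge k\ \text{ on }\mathcal F_1,\qquad L(S,T)+z(T)\ge k\ \text{ on }\mathcal F_2.\tag{8}$$

A *splitting step* removes one unit from $w(u)$ and one from $z(y)$, and adds the link $(u,y)$. We count the pairs of units for which this would violate (8) or duplicate a link.

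Fix $y$. The first inequality can fail only at a pair $(S,T)\in\mathcal F_1$ that is tight and has $u\in S$ and $y\notin T$. Suppose $(S,T)$ and $(S',T')$ are tight members of $\mathcal F_1$ with $y\notin T\cup T'$. Any state $x$ sensed by $y$ has $U(x)\subseteq S\cap S'$. Thus $(S\cap S',T\cup T')$ and $(S\cup S',T\cap T')$ both lie in $\mathcal F_1$. By (3) and (8), both are tight.

It follows that the union of all these sets $S$ carries at most $k$ units of $w$. So the first inequality excludes at most $k|z|$ pairs of units. Dually, the second excludes at most $k|w|$.

An input with $w(u)>0$ has at most $k-1$ links so far, and each of its neighbors has at most $k-1$ units left. Duplication therefore excludes at most $(k-1)^2|w|$ pairs.

Altogether, at most $(k^2+1)\max(|w|,|z|)$ of the $|w||z|$ pairs are excluded. We can therefore split until $\min(|w|,|z|)\le k^2+1$.

Finally, link each input $u$ to $w(u)$ distinct hub outputs, and each output $y$ to $z(y)$ distinct hub inputs. None of these links is already present. A cut in $\mathcal F_1$ has $Y_0\subseteq T$ by (4), so it gains $w(S)$ links and now has at least $k$. The dual statement holds for $\mathcal F_2$. Hence the pattern is resilient.

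The number of splitting steps plus the larger remaining selection size is at most $W$. The pattern therefore has at most $(k+1)^2+W+k^2+1\le W+2(\gamma+2)^2$ links. ∎

## 6. Algorithm and Results for General Systems

Theorem 4.3 rules out exact pairing when rank cuts are present. We instead attach the selected devices to a hub and connect the hub by an expander. If a cut omits few hub outputs, the attachments supply its links. If it omits more, the expander does.

**Lemma 6.1.** Let $|U_0|=|Y_0|=h$, and let $t\ge3$ be an integer. Form $E$ by linking each input in $U_0$, independently, to $8t$ uniformly random outputs in $Y_0$. Sampling may be with replacement, or without replacement if $8t\le h$. With probability greater than $3/4$,

$$E(Z,Y_0\setminus X)\ge tr\tag{9}$$

for all $Z\subseteq U_0$ and $X\subseteq Y_0$ with $|Z|=|X|=r\le h/2$.

*Proof.* Fix $Z,X$ with $r\ge1$, and put $\theta=r/h\le1/2$. If (9) fails, some $7tr$ of the $8tr$ choices made by $Z$ land in $X$. Under either sampling rule, this has probability at most

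$$\binom{8tr}{tr}\theta^{7tr}\le(8e)^{tr}\theta^{7tr}\le\theta^{2.5tr}\le\theta^{7.5r},$$

where we used $8e<2^{4.5}$. There are $\binom hr^2\le(e/\theta)^{2r}\le\theta^{-5r}$ choices of $(Z,X)$. The total failure probability is at most $\sum_{r\ge1}2^{-2.5r}<1/4$. ∎

**Algorithm 6.1** (Resilient pattern from open-loop selections)

*Input:* A system with $\rho\ge\gamma+2$, and robust selections $w,z$ with entries at most $k$.

*Output:* A pattern $L$.

1. Put $N=1+\max(|w|,|z|)$, $h=\max(d,k+1)$ and $t=\lfloor2N/h\rfloor+1$. Find a hub $(U_0,Y_0)$ of size $h$.
2. Order $Y_0$ cyclically. Taking the inputs in turn, link each $u\in U$ to the next $\min(2w(u),h)$ hub outputs. Call this pattern $R$.
3. If $h\le8t$, put $E=U_0\times Y_0$. Otherwise sample $E$ without replacement as in Lemma 6.1.
4. Put $L_1=R\cup E$. Construct $L_2$ from $z$ in the same way, with inputs and outputs interchanged.
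5. Return $L=L_1\cup L_2$.

**Theorem 6.2.**

(i) Suppose $\rho\ge\gamma+2$. Algorithm 6.1 runs in polynomial time and returns at most $52N$ links. Its output is γ-resilient with probability greater than $1/2$. In particular, $s_\gamma\le52(W+1)$.

(ii) Without any width assumption, $\tilde s_\gamma\le50W$.

*Proof.* **(i)** Lemma 3.7 provides the hub in polynomial time, and the other steps are clearly polynomial. A robust selection has size at least $\max(d,k)$, so $h\le N$. Hence $t\ge3$ and $2N<th\le3N$. We obtain $|R|\le2N$ and $|E|\le8th\le24N$, which gives $|L|\le52N$. Each hub output lies on at most $t$ links of $R$.

With probability greater than $1/2$, all sampled graphs satisfy Lemma 6.1. Assume this, and take a cut $(S,T)$. By (4),

$$|U_0\setminus S|+|Y_0\setminus T|\le h.$$

By symmetry, assume that $X=Y_0\setminus T$ has size $r\le h/2$. Again by (4), there is a set $Z\subseteq S\cap U_0$ of size $r$. Lemma 3.6 gives $w(S)\ge k$. We show that $L_1(S,T)\ge k$.

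**Case (a): $r=0$.** Here $R(S,T)\ge\min(2k,h)\ge k$.

**Case (b): $r\ge1$ and $h\le8t$.** Here $E(S,T)\ge r(h-r)\ge h-1\ge k$.

**Case (c): $r\ge1$, $h>8t$, and $2w(u)\le h$ for all $u\in S$.** Here $R(S,T)\ge2k-tr$, while (9) gives $E(S,T)\ge tr$. One of these bounds is at least $k$.

**Case (d): $r\ge1$, $h>8t$, and $2w(u)>h$ for some $u\in S$.** This input is linked to all of $Y_0$, so it contributes at least $h-r\ge k+1-r$ links. We need $r-1$ more. If $r<8t$, every input in $Z\setminus\{u\}$ has an $E$-link to an output outside $X$. If $r\ge8t$, then (9) gives $E(Z\setminus\{u\},T)\ge tr-8t\ge r$.

Lemma 3.5 now shows that $L$ is resilient. Taking optimal selections gives $N=W+1$.

**(ii)** Corollary 5.2 covers $d=0$. For $d\ge1$, take optimal selections and a hub of size $h=d\le W$. Put $t=\max(3,\lceil W/h\rceil)$, so that $th\le3W$.

Form $R$ by giving each input $u$ exactly $w(u)$ links to hub outputs in cyclic order, with repetitions allowed. Each hub output lies on at most $t$ of them. Choose $E$ satisfying (9) by sampling with replacement.

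For a cut with $r=|Y_0\setminus T|\le h/2$, the design $R+E$ has at least $(k-tr)+tr=k$ links. The dual construction handles the other cuts. Their sum has at most $2(W+24W)=50W$ links. ∎

Algorithm 6.1 performs no resilience test, so the hardness of verification shown in [1] does not affect it.

**Corollary 6.3.** For structurally cyclic systems with $\rho\ge\gamma+2$, a γ-resilient pattern with $O\!\left(1+\frac{\log n}{\gamma+1}\right)s_\gamma$ links can be found in expected polynomial time.

*Proof.* Minimize $|\xi|$ over $\xi\in\mathbb R_{\ge0}^U$ subject to $\xi(U(x))\ge k$ for all $x$. The optimum is at most $a_\gamma$. Put $\beta=2+\lceil8\ln(4n)/k\rceil$. Round each $\beta\xi(u)$ independently to an adjacent integer $w(u)$, preserving its expectation.

By the Chernoff bound, $w(U(x))<k$ has probability at most $e^{-\beta k/8}\le1/(4n)$. By Markov's inequality, $|w|>2\beta|\xi|$ has probability at most $1/2$. So an expected constant number of trials gives a robust $w$ of size at most $2\beta a_\gamma$. Obtain $z$ in the same way, cap all entries at $k$, and run Algorithm 6.1. Lemma 4.1 gives the stated ratio.

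The output can be checked in polynomial time. Use the network from Step 4 of Theorem 5.1, built on $U\cup Y$ with capacities $L$. The least value of a path cut with witness $x$ is the minimum cut from $Y(x)$ to $U(x)$. Repeat Algorithm 6.1 until all these values are at least $k$. ∎

The ratio is constant once $\gamma\ge\log n$. This is consistent with the logarithmic inapproximability in [1], whose instances have a single input and hence width 1.

**Table I.** Number of links in terms of $W=\max(a_\gamma,b_\gamma)$, under Assumption 1

| Setting | Structurally cyclic systems | General systems |
|---|---|---|
| Parallel links allowed | exactly $W$ | between $W$ and $50W$ |
| Patterns, $\rho\ge\gamma+2$ | between $W$ and $W+2(\gamma+2)^2$ | between $W$ and $52(W+1)$ |
| Patterns, $\rho=\gamma+1\ge2$ | not bounded in terms of $W$ and γ | not bounded in terms of $W$ and γ |

## 7. Conclusion

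We compared sparsest resilient feedback design with the two open-loop selection problems that it contains. For structurally cyclic systems, robust actuator and sensor selections of equal size can always be paired. So coupling them costs nothing when parallel links are allowed (Corollary 5.2). Forbidding parallel links costs $O((\gamma+1)^2)$ additional links when the width is at least $\gamma+2$ (Theorem 5.3).

For general systems the coupling does cost extra links (Theorem 4.3). That cost is bounded by a factor independent of the system and of γ, provided parallel links are allowed or the same width condition holds (Theorem 6.2).

We have not determined the best asymptotic factor, which lies between 2 and 52 for patterns. Separation under restrictions on the permitted links is also left open.

## References

[1] R. Gundeti, S. Moothedath and P. Chaporkar, "Verification and design of resilient closed-loop structured system," arXiv:1712.08407.

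[2] V. Pichai, M. E. Sezer and D. D. Šiljak, "A graph-theoretic characterization of structurally fixed modes," *Automatica*, vol. 20, 1984.

[3] S. Pequito, S. Kar and A. P. Aguiar, "A framework for structural input/output and control configuration selection in large-scale systems," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[4] S. Moothedath, P. Chaporkar and M. N. Belur, "Optimal feedback selection for structurally cyclic systems with dedicated actuators and sensors," arXiv:1706.07928.

[5] S. Pequito, F. Khorrami, P. Krishnamurthy and G. J. Pappas, "Analysis and design of actuation-sensing-communication interconnection structures towards secured/resilient closed-loop systems," arXiv:1511.02963.

[6] M. Bentert, F. V. Fomin, P. A. Golovach and L. Morelle, "Fault-tolerant matroid bases," arXiv:2506.22010.

[7] Q. Wang and D. Dong, "Algorithms for robust dedicated actuator placement," arXiv:2611.15205.

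[8] K. P. Eswaran and R. E. Tarjan, "Augmentation problems," *SIAM J. Comput.*, vol. 5, 1976.

[9] A. Frank, "Augmenting graphs to meet edge-connectivity requirements," *SIAM J. Discrete Math.*, vol. 5, 1992.

[10] F. Hommelsheim, M. Mühlenthaler and O. Schaudt, "How to secure matchings against edge failures," arXiv:1805.01299.

[11] A. Frank and T. Jordán, "Minimal edge-coverings of pairs of sets," *J. Combin. Theory Ser. B*, vol. 65, 1995.

[12] K. Bérczi and A. Frank, "Supermodularity in unweighted graph optimization I: Branchings and matchings," arXiv:1608.05722.

[13] B. D. O. Anderson and D. J. Clements, "Algebraic characterization of fixed modes in decentralized control," *Automatica*, vol. 17, 1981.

[14] M. E. Sezer and D. D. Šiljak, "Structurally fixed modes," *Systems Control Lett.*, vol. 1, 1981.

[15] M. S. Pinsker, "On the complexity of a concentrator," *Proc. 7th International Teletraffic Congress*, 1973.

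[16] P. Raghavan and C. D. Thompson, "Randomized rounding: A technique for provably good algorithms and algorithmic proofs," *Combinatorica*, vol. 7, 1987.

[17] S. Moothedath, P. Chaporkar and M. N. Belur, "Approximating constrained minimum cost input-output selection for generic arbitrary pole placement in structured systems," arXiv:1705.09600.

[18] C.-T. Lin, "Structural controllability," *IEEE Trans. Autom. Control*, vol. 19, 1974.

[19] R. W. Shields and J. B. Pearson, "Structural controllability of multiinput linear systems," *IEEE Trans. Autom. Control*, vol. 21, 1976.
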